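# A short proof that finite-memory, finite-iteration best responders may miss a unique Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujiwara-Greve and Nielsen studied players who remember the last $K$ periods and either repeat a remembered action or choose one by at most $n$ iterations of best responses. Their theorem states that a continuum of two-person games have a unique and strict Nash equilibrium which such players cannot reach from many initial action profiles. This note gives a simpler, self-contained proof. We replace their long cycle of best responses by a hide-and-seek game in which, away from the equilibrium action, each iteration brings at most one new action into consideration. The construction needs only $2K+n+1$ actions per player.

**Keywords** Learning · Nash equilibrium · Bounded memory · Imitation game · Impossibility

## Introduction

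This note revisits an impossibility theorem on learning in games. When the game is fixed first, bounded memory need not be an obstacle to learning. Hurkens [5] showed that players who best respond to a sufficiently long stretch of recent play settle in a minimal set closed under rational behavior (a curb set, in the sense of Basu and Weibull [1]). Fujiwara-Greve and Nielsen [3] fix the learning mechanism first. Their Proposition 1 states that, for any mechanism in their class with memory $K\geq 1$ and at most $n\geq 2$ iterations of best responses, a continuum of games have a unique and strict Nash equilibrium that is unreachable from a non-singleton set of initial action profiles. Their players may know each other's payoffs but do not experiment. The result thus differs from the impossibility theorems of Hart and Mas-Colell [4] for uncoupled dynamics.

The only proof we know of is the original one. It uses a long cycle of best responses and an outside action. The payoff of the outside action is tuned so that it is inferior against every belief on the cycle with small support, but optimal against some belief with full support. One must then bound the supports of the beliefs that the players can form. We keep the idea of [3] that bounded players consider only a few actions, but we use a different game. In our game, the failure to learn follows without any estimate of probabilities, and uniqueness follows by summing one inequality. The new proof also avoids a miscount in the original one, which we explain in the "Comparison with the cyclic construction" section.

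Two ingredients have precedents. Our game is an *imitation game*, in which one player only wants to match the other. McLennan and Tourky [6, 7] developed such games and used them to simplify proofs in computational complexity. We use the standard observation that, in equilibrium, the imitator plays only actions that her opponent plays. Also, in their study of the computation of curb sets, Benisch et al. [2] constructed games in which best responses force actions, one after another, into a large minimal curb set whose equilibrium has small support. Our game has a similar structure. The proof below does not depend on any cited result.

## Basic model

The model is that of Fujiwara-Greve and Nielsen [3].

### Nash equilibrium

A *component game* $G=(A_1,A_2,u_1,u_2)$ consists of finite action sets $A_i$ and payoff functions $u_i:A_1\times A_2\to\mathbb R$ for player 1 (she) and player 2 (he). The opponent of $i$ is denoted by $j$, expected payoffs by $Eu_i$, and the set of probability distributions on $X$ by $\Delta(X)$. Pure actions are identified with degenerate distributions. For a set of beliefs $\Sigma\subset\Delta(A_j)$, let $b_i(\Sigma)$ be the set of pure actions that maximize $Eu_i$ against at least one belief in $\Sigma$.

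A pair $(p,q)\in\Delta(A_1)\times\Delta(A_2)$ is a *Nash equilibrium* if every action used with positive probability is a best response to the opponent's distribution. It is *strict* if, in addition, each player has only one best response.

### Motivating example

In the game of Table 1, each player enters one of five rooms. Player 1 wants to find player 2. Player 2 earns the number of his room and pays a heavy fine if he is found. The exception is room 0, where being found earns him a prize.

**Table 1** Hide-and-seek with a meeting room

| Player 1\2 | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| 0 | 1, 21 | 0, 1 | 0, 2 | 0, 3 | 0, 4 |
| 1 | 0, 0 | 1, −20 | 0, 2 | 0, 3 | 0, 4 |
| 2 | 0, 0 | 0, 1 | 1, −19 | 0, 3 | 0, 4 |
| 3 | 0, 0 | 0, 1 | 0, 2 | 1, −18 | 0, 4 |
| 4 | 0, 0 | 0, 1 | 0, 2 | 0, 3 | 1, −17 |

Suppose that the players remember only the last profile, say $(4,2)$. Player 1 never introduces a new room, because she goes only where she thinks her opponent may be. If player 2 introduces a new room, it is the highest one left. So the first iteration of best responses can add only room 3 to the rooms under consideration, and the second can add only room 1. Two iterations do not suffice to bring up room 0, although meeting there is the only equilibrium.

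### Dynamic model

The component game is played in periods $t=1,2,\ldots$, either by two fixed players or by players drawn from two populations. The initial action profile is given. In period $t\geq2$, the players observe the *history* $h$ consisting of the last $\min\{K,t-1\}$ action profiles, where $K$ is the *memory capacity*. Write $A_i|_h$ for the set of actions taken in role $i$ in $h$. A *behavior rule* assigns an action to each history.

### Behavior rules

The classes of rules in [3] are described by the sets

$$
D_i^0(h)=A_i|_h,\qquad D_i^1(h)=b_i(A_j|_h),\qquad
D_i^r(h)=b_i\Big(\Delta\big(A_j|_h\cup D_j^{r-1}(h)\big)\Big)\quad(r\geq2).\tag{1}
$$

An *S0-rule* selects from $D_i^0(h)$, so it repeats a remembered action. An *S1-rule* selects from $D_i^1(h)$. For $r\geq2$, an *M$r$-rule* selects from $D_i^r(h)$, so it best responds to a probabilistic belief about less sophisticated opponents. The *S$r$-rules*, which best respond to an S$(r-1)$-rule, are special M$r$-rules. The M$n$-rules include all of these rules of levels $1,\ldots,n$.

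**Definition 1** (Fujiwara-Greve and Nielsen [3]) For $n\geq2$, an *$n$-sophisticated learning mechanism* assigns an S0-rule or an M$n$-rule to each role in each period $t\geq2$.

The assignment may be random and may depend on past play. Ties may be broken in any way.

## Impossibility of learning

For a positive integer $m$ and a real number $x$, let $G(m,x)$ be the game with $A_1=A_2=\{0,1,\ldots,m\}$ and payoffs

$$
\big(u_1(a_1,a_2),\,u_2(a_1,a_2)\big)=
\begin{cases}
(0,\ a_2)&\text{if } a_1\neq a_2,\\
(1,\ a_2-x)&\text{if } a_1=a_2\neq0,\\
(1,\ x)&\text{if } a_1=a_2=0.
\end{cases}
$$

Table 1 shows $G(4,21)$. Against mixed actions $p$ of player 1 and $q$ of player 2, the payoffs of the pure actions are

$$
Eu_1(a,q)=q(a),\qquad Eu_2(p,0)=x\,p(0),\qquad Eu_2(p,a)=a-x\,p(a)\ \text{ for } a\geq1.\tag{2}
$$

**Proposition 1** *Let $K\geq1$, $n\geq2$ and $m\geq 2K+n$ be integers. For every real $x>m(m+1)$, the game $G(m,x)$ has the following properties.*

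*(i) The profile $(0,0)$ is a strict Nash equilibrium, and there is no other Nash equilibrium, pure or mixed.*

*(ii) Under any $n$-sophisticated learning mechanism with memory capacity $K$, if the initial action profile lies in $\{1,\ldots,m\}^2$, then action $0$ is never played.*

**Proof** (i) Since $x>m$, the profile $(0,0)$ is a strict equilibrium. Let $(p,q)$ be any equilibrium. If $a\geq1$ and $p(a)>0$, then $a$ maximizes $q$ by (2), so $q(a)>0$. Thus $a$ is also a best response of player 2, and comparison with action 0 gives $a-x\,p(a)\geq0$. Hence $x\,p(a)\leq m$ for every $a\geq1$, and

$$
x\,p(0)=x-\sum_{a=1}^m x\,p(a)\ \geq\ x-m^2\ >\ m.
$$

By (2), action 0 is then the only best response of player 2. So $q(0)=1$, and therefore $p(0)=1$.

(ii) Against a belief supported in a set $X\subset\{1,\ldots,m\}$,

$$
\text{a best response of either player lies in $X$ or is the largest action outside $X$.}\tag{3}
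$$

Indeed, by (2), player 1 best responds only within the support, and each action outside $X$, including 0, pays player 2 exactly its own number.

Take a history $h$ in which 0 does not occur, and let $X_0=A_1|_h\cup A_2|_h$. For $1\leq r\leq n$, let $X_r$ be $X_{r-1}$ together with the largest action outside it. Since $|X_0|+n\leq 2K+n\leq m$, none of these sets contains 0. We have $D_i^0(h)\subset X_0$ for both players, so (1), (3) and induction on $r$ give

$$
D_i^r(h)\subset b_i\big(\Delta(X_{r-1})\big)\subset X_r\qquad(i=1,2;\ r=1,\ldots,n).
$$

Thus no feasible rule chooses 0 after $h$, and there can be no first period in which 0 is played. □

Proposition 1 implies the theorem of [3] in full: $x$ ranges over a continuum, and the equilibrium is unreachable from $m^2$ of the $(m+1)^2$ initial action profiles. This fraction tends to one as $m$ grows. The same games work for all mechanisms with the given $K$ and $n$, and for every realization of their random choices. The efficiency property noted in [3] holds as well, since $(0,0)$ gives each player the highest payoff available to that player in the game.

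The two halves of the proof are independent. Part (i) does not use $K$ or $n$, and part (ii) does not use the condition on $x$. No long cycle is involved either: apart from the equilibrium, the only cycle of best responses to pure actions uses the two actions $m-1$ and $m$.

## Concluding remarks

### Extensions

The variations considered in [3] require no new argument. Sampling from the history only shrinks the sets in (1), and randomizing among best responses stays within them. Equilibria of the game restricted to the remembered actions are supported in $X_0$, so they may also serve as starting beliefs.

The exact payoffs are not important. Let $x\geq m(m+1)+1$, and change each payoff by at most $\varepsilon$, where $0<2\varepsilon<1/(m+1)$. Payoff differences move by at most $2\varepsilon$, so $(0,0)$ remains a strict equilibrium. Player 1 still best responds only within the support of her belief, because its likeliest action has probability at least $1/(m+1)$. Player 2 still ranks the actions outside $X$ by their numbers. Hence (3) and part (ii) continue to hold. In part (i), the bound becomes $x\,p(a)\leq m+2\varepsilon$, which gives

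$$
x\,p(0)\geq x-m(m+2\varepsilon)>m+2\varepsilon,
$$

and the argument ends as before. Properties (i) and (ii) therefore hold on a nonempty open subset of the space of all $(m+1)\times(m+1)$ games.

### Comparison with the cyclic construction

In Table 2 of [3], the actions $1,\ldots,m+1$ form a cycle, with $m=K+n$. On the cycle, player 1 earns $x$ by matching her opponent, player 2 earns $x$ by being one step ahead, and the other payoffs are zero. The outside action $m+2$ pays player 1 an amount $y\in(x/(m+1),\,x/m)$ against the cycle, and $(m+2,m+2)$ is a strict equilibrium. The proof there asserts that the players' beliefs have at most $K+n$ actions in their support, and concludes that play never leaves the cycle.

This count can fail, because every remembered action can produce a new action in the same iteration. Take $K=2$ and $n=3$, so that the cycle has six actions, and start from $(3,1)$. If both players use S3-rules, the next profile is $(2,5)$. For the resulting history $h$,

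$$
A_2|_h=\{1,5\},\qquad D_2^2(h)=b_2\big(\Delta(\{1,2,3,5\})\big)=\{2,3,4,6\}.
$$

An M3-rule of player 1 may therefore hold the uniform belief on all six actions, and then it chooses action 7 because $y>x/6$. In period 4 she can repeat this action while player 2 best responds to it, and the equilibrium $(7,7)$ is reached.

The step can be repaired by taking $m=Kn$. Beliefs on a given set of $s\leq m$ cycle actions have at most $s$ best responses in total, all on the cycle, so the support at level $r\leq n$ has at most $rK$ actions. A complete proof along these lines must also exclude mixed equilibria, which takes more than the observation in [3] that the cycle is not a curb set. In $G(m,x)$, the additive count is immediate from (3), and part (i) treats pure and mixed equilibria together.
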